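# Transferring stationary estimators to nonstationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a time-varying parameter is usually developed anew for each parameter. This paper shows that, for a large class of time series, the stationary theory is enough. From any estimator with a sufficiently accurate Bahadur representation under stationarity, we construct an estimator of the integrated parameter which satisfies a functional central limit theorem at rate $\sqrt n$, with the stationary asymptotic variance. The dynamics may follow a path of bounded $p$-variation in Hellinger distance. The construction only evaluates the given estimator, and needs neither a pilot estimate nor the influence function. The admissible range of $p$ is explicit, and in two regimes no method can enlarge it. The main tool is a total variation bound which shows that the first-order effect of nonstationarity cancels in a randomly placed window. As applications, we obtain bootstrap inference and change-point tests for quantiles and nonlinear spectral functionals, for every $p<4$ in the smooth case.

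**Keywords:** locally stationary process; $p$-variation; statistical functional; Bahadur representation; bootstrap inference

## 1 Introduction

Most estimators for time series are understood under stationarity. If the dynamics change over time, the framework of local stationarity (Dahlhaus, 1997) suggests applying such an estimator on short windows. The resulting errors are then analyzed case by case, using the form of the estimator. It is natural to ask whether this second analysis is needed at all.

We study time series generated by
$$X_t\mid X_1,\dots,X_{t-1}\ \sim\ \phi_{g_t}(\,\cdot\mid X_1,\dots,X_{t-1}),\qquad t=1,\dots,n, \tag{1}$$
where the regime $g_t$ moves in an arbitrary metric space along a path of bounded $p$-variation. A constant regime $g$ determines a stationary process, and $\theta(g)$ is some real parameter of its law. The target is the integrated parameter
$$\Theta_n(u)=\frac1n\sum_{t=1}^{\lfloor nu\rfloor}\theta(g_t),\qquad u\in[0,1].$$
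It is linear in $u$, up to rounding, if the parameter is constant. A limit theorem for an estimator of $\Theta_n$ thus yields a change-point test which tolerates changes in all other features of the process.

Mies (2023) established such a theorem at rate $\sqrt n$ for smooth functions of finitely many moments. His estimator linearizes the function around a pilot estimate, and a suitable pilot is supplied for paths with Hölder exponent above $1/2$, up to a vanishing discontinuous part. He names quantiles and spectral functionals as parameters outside this class, and leaves open whether the approach extends to the general functionals which Shao and Zhang (2010) treat under stationarity.

The closest general method is due to Potiron and Mykland (2020), who average block estimators under conditions that have to be verified in the time-varying model. Other results concern particular types of parameters. Dahlhaus (2009) treats linear spectral functionals, and van Delft and Dette (2024) treat functionals of smoothly varying spectral density operators. Wu and Zhou (2018) test the constancy of parameters defined by M-estimation. Recent limit theorems cover partial sums with estimated weights (Mies, 2024) and partial sums in Banach spaces (Heinrichs and Rodríguez, 2026).

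Our main result applies to an arbitrary parameter. Suppose that, based on $k$ stationary observations, some estimator is linear up to a remainder of order $k^{-a}$ and has bias of order $k^{-b}$. We turn it into a $\sqrt n$-consistent, asymptotically Gaussian estimator of $\Theta_n$ whenever $a>1/2$ and $p$ is smaller than
$$p^*(a,b)=\begin{cases}2(a+b-1),& a+b\le 2,\\[2pt] \dfrac{4b-2}{b+1-a},& a+b>2.\end{cases}\tag{2}$$
Nothing is assumed about the behavior of the given estimator on nonstationary data. The common case $a=b=1$ gives $p<2$, jumps included, and $p^*$ tends to $4$ as $b$ grows. The range $p>2$ covers Brownian and rougher parameter paths. For $a=1/2$, which merely asks for a root-$k$ consistent estimator, the rate $\sqrt n$ is retained up to a logarithm. We prove that (2) cannot be improved if $a=b$, or if $a=1/2$ and $b\ge 3/2$.

The proof rests on a property of the model itself. A single window is close to a stationary one to first order in the local variation of $g_t$. Approximations of this type are known; see Truquet (2019) for Markov chains and Mykland and Zhang (2009) for diffusions. We show that a randomly placed window is close to a mixture of stationary laws to second order, in total variation. For specific smooth statistics and differentiable paths, related cancellations follow from bias expansions (Dahlhaus et al., 2019). Our bound holds for all bounded statistics at once and requires no derivatives. Its proof adapts the point removal argument of Young (1936).

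This generality has a price. We measure changes of the dynamics in Hellinger distance and assume absolute regularity and moments of all orders, whereas Mies (2023) works with $L_q$ couplings. Some condition on likelihoods is needed for a result of our type, because an estimator may be altered freely on a set which is null under all stationary laws.

Section 2 introduces the model and the total variation bound. Section 3 presents the estimator and its limit theory, and Section 4 treats change-point tests and examples. Lower bounds are given in Section 5. All proofs are in the appendix.

**Notation.** We write $x_{s:t}=(x_s,\dots,x_t)$ and $[x]_c=\max(-c,\min(x,c))$. For probability measures, $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and $d_H$ is the $L_2$ distance between the square roots of the densities, so that $d_{TV}\le d_H$. Weak convergence is denoted by $\Rightarrow$, and for processes it refers to $D[0,1]$. Constants $C$ may change from line to line, but do not depend on $n$, on window lengths, or on the regimes.

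## 2 Model

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $\nu$, and let $(\mathcal G,d)$ be a metric space. For each $g\in\mathcal G$ and each finite, possibly empty, string $x$ of past values, let $\phi_g(y\mid x)$ be a $\nu$-density in $y$, measurable in $(x,y)$. A sequence $\gamma=(g_1,\dots,g_n)$ defines a law $P_\gamma$ via (1). Fix $p\ge1$ and $V>0$. We call $\gamma$ *admissible* if
$$\|\gamma\|_{p\text{-var}}=\sup_{t_0<\dots<t_m}\Big(\sum_{i=1}^m d(g_{t_{i-1}},g_{t_i})^p\Big)^{1/p}\le V,$$
and denote by $\Gamma_n$ the admissible sequences of length $n$. Admissibility is preserved if entries are deleted or repeated. The constant sequence of length $\ell$ is written $g^\ell$.

The first assumption links the metric to the dynamics. We require a measurable function $W$ such that
$$d_H\big(\phi_g(\cdot\mid x),\phi_{g'}(\cdot\mid x)\big)\le W(x)\,d(g,g'),\qquad \|W(X_{1:t})\|_{L_q(P_\gamma)}\le C_q, \tag{A.1}$$
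for all $g,g',x$, all $q<\infty$, all admissible $\gamma$ and all $t\geq 0$.

The second assumption says that the process forgets its past. For some $\rho\in(0,1)$, all $n$, all $\gamma\in\Gamma_n$, and all $s,L\ge0$ with $s+L<n$,
$$E_\gamma\, d_{TV}\Big(P_\gamma(X_{s+L+1:n}\in\cdot\mid X_{1:s}),\ P_{g_{s+1:n}}(X_{L+1:n-s}\in\cdot)\Big)\le C_0\rho^L. \tag{A.2}$$
The second law in (A.2) is that of the process restarted after time $s$.

By (A.2), the process is $\beta$-mixing, with coefficient at most $2C_0\rho^L$ across a gap of $L$ observations. Moreover, the law of $X_{L+1:L+k}$ under $P_{g^{L+k}}$ converges in total variation as $L\to\infty$, with error at most $C_0\rho^L$. The limits define a stationary law $P_g$ on $\mathcal X^{\mathbb Z}$, which obeys the same mixing bound.

We measure the nonstationarity of a single window by
$$\tau_{k,t}=d_{TV}\big(P_\gamma(X_{t-k+1:t}\in\cdot),\,P_{g_t}(X_{1:k}\in\cdot)\big).$$

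**Theorem 2.1.** *Let (A.1) and (A.2) hold, and let $\epsilon>0$. There is a constant $C$ such that for all $1\le k\le n$ and $\gamma\in\Gamma_n$,*
$$\frac1n\sum_{t=k}^n\tau_{k,t}\le Cn^\epsilon\Big(\frac{k^{1+p/2}}n\Big)^{1/p}, \tag{3}$$
*and for every measurable $F:\mathcal X^k\to[-1,1]$,*
$$\max_{m\le n}\frac1n\Big|\sum_{t=k}^mE_\gamma F(X_{t-k+1:t})-\sum_{t=1}^mE_{g_t}F(X_{1:k})\Big|\le Cn^\epsilon\Big(\frac{k^{1+p/2}}n\Big)^{\min(1,2/p)}. \tag{4}$$

For $p\ge2$, averaging over the position of the window thus squares the approximation error. The following examples satisfy both assumptions.

**Example 1.** Let $\mathcal G$ be any family of Markov transition densities with $d_{TV}(\phi_g(\cdot\mid x),\phi_g(\cdot\mid x'))\le\rho<1$, and start the chain at a fixed point. Put $d(g,g')=\sup_xd_H(\phi_g(\cdot\mid x),\phi_{g'}(\cdot\mid x))$. Then (A.1) holds with $W=1$, and (A.2) follows by contraction. The family may be fully nonparametric. Independent observations are included. So are hidden Markov models, because our statistics are free to use only an observed part of $X_t$.

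**Example 2.** Consider the autoregression $X_t=c_0+\sum_{i=1}^rc_iX_{t-i}+\varsigma\varepsilon_t$, started at zero. The regime $g=(c_0,\dots,c_r,\varsigma)$ ranges over a compact set on which $\varsigma>0$ and the autoregression is stable. Suppose that the innovations have all moments and an absolutely continuous density $e$ with $\int(1+y^2)e'(y)^2/e(y)\,dy<\infty$. Then the location-scale family is Lipschitz in Hellinger distance, and we may take $W(x_{1:t-1})=C(1+\sum_{i\le r}|x_{t-i}|)$.

By Lemma C.8 of Mies (2023), a product of $j$ consecutive companion matrices along an admissible sequence has norm at most $C\rho^j$ for some $\rho<1$. This bounds the moments in (A.1). For (A.2), drive the original and the restarted process by the same innovations for $L-r$ steps. The expected distance of their state vectors is then at most $C\rho^L$. Given two states $y,y'$, the laws of the next $r$ observations differ by at most $C\|y-y'\|$ in total variation. The Markov property now gives (A.2).

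## 3 Estimating integrated parameters

Let $T_k:\mathcal X^k\to\mathbb R$, $k=1,2,4,\dots$, be measurable estimators of $\theta(g)$. Sums over $k$ below run over powers of two. Our assumptions on $T_k$ refer to the stationary laws $P_g$ only.

For each $g$, we require a centered stationary sequence $\psi_t=\psi_g((X_{t+i})_{i\in\mathbb Z})$ such that, for all $q<\infty$,
$$\Big\|T_k(X_{1:k})-\theta(g)-\frac1k\sum_{t=1}^k\psi_t\Big\|_{L_q(P_g)}\le C_qk^{-a},\qquad |\theta(g)|+\|\psi_0\|_{L_q(P_g)}\le C_q, \tag{A.3}$$
and
$$|E_gT_k(X_{1:k})-\theta(g)|\le Ck^{-b}. \tag{A.4}$$
Here $a\in[\frac12,1]$ and $b\ge a$. Note that (A.3) implies (A.4) with $b=a$, and that $\psi=0$ is allowed if $a=\frac12$. The influence function $\psi_g$ need not be known, and no continuity in $g$ is required.

The obvious estimator of $\Theta_n$ averages $T_K$ over all windows of length $K$. It already fails for the squared sample mean of independent $\mathcal N(g_t,1)$ observations. Its bias is $1/K$ on a constant path, and a single jump adds a term of order $K/n$. No choice of $K$ makes both $o(n^{-1/2})$.

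We therefore split $T_K$ into contributions from all dyadic scales. Put $D_1=T_1$ and
$$D_k(x_{1:k})=T_k(x_{1:k})-\tfrac12\big[T_{k/2}(x_{1:k/2})+T_{k/2}(x_{k/2+1:k})\big],\qquad k\ge2.$$
Such differences are used in multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015). The linear terms in (A.3) cancel, so that
$$\|D_k\|_{L_q(P_g)}\le C_qk^{-a},\qquad \sum_{k\le K}E_gD_k=E_gT_K. \tag{5}$$
A value of $D_k$ far above $k^{-a}$ thus indicates nonstationarity, and we truncate it. The proposed estimator is
$$M_n(u)=\frac1n\sum_{t=1}^{\lfloor nu\rfloor}Y_t,\qquad Y_t=\sum_{k\le K\wedge t}\big[D_k(X_{t-k+1:t})\big]_{\lambda k^{-a}}. \tag{6}$$
For a small $\epsilon>0$, we set $\lambda=n^\epsilon$ and let $K$ be the largest power of two not exceeding $n^{1/(2b)+\epsilon}$. Every scale in (6) is a bounded statistic, so Theorem 2.1 applies whatever $T_k$ does on nonstationary data.

**Theorem 3.1.** *Let (A.1)–(A.4) hold with $1\le p<p^*(a,b)$. There is $\epsilon_0=\epsilon_0(p,a,b)>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0)$.*

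*(i) For $n\ge2$,*
$$\sup_{\gamma\in\Gamma_n}\Big\|\sup_{u\in[0,1]}|M_n(u)-\Theta_n(u)|\Big\|_{L_2(P_\gamma)}\le\begin{cases}Cn^{-1/2},&a>\frac12,\\ Cn^{-1/2}\log n,&a=\frac12.\end{cases}$$

*(ii) Let $a>\frac12$. Then $\sigma^2(g)=\lim_{k\to\infty}k\operatorname{Var}_g(T_k)$ exists. Suppose that $(g_{1,n},\dots,g_{n,n})\in\Gamma_n$ and that $g_{\lceil nv\rceil,n}\to g(v)$ for almost every $v$. Then, for a standard Brownian motion $B$,*
$$\sqrt n\big(M_n(u)-\Theta_n(u)\big)\Rightarrow M(u)=B(Q(u)),\qquad Q(u)=\int_0^u\sigma^2(g(v))\,dv.$$

If the regime is constant, $M_n(1)$ has the same asymptotic variance as the given estimator applied to the whole sample.

*Remark 1.* For $a=b$, the proof would work with the elementary bound (3) in place of (4). However, (3) never leads to a threshold above $p=2$, however small the bias is. The range $p\geq 2$ is due to the cancellation in (4).

*Remark 2.* The exponent $b$ can be raised by the jackknife of Quenouille (1949); see Li et al. (2019) for its use with integrated volatility functionals. Let $S$ be a statistic of $N$ items, where $2^{r-1}$ divides $N$. Let $\bar S^{(i)}$ be the average of $S$ over $2^i$ consecutive groups of equal size, and put
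$$S^{[r]}=\sum_{i=0}^{r-1}c_i\bar S^{(i)},\qquad\text{where }\sum_ic_i=1,\quad\sum_ic_i2^{ij}=0\ \ (1\le j<r). \tag{7}$$
This preserves the linear term of $S$ and removes bias terms proportional to $N^{-1},\dots,N^{-(r-1)}$.

To make Theorem 3.1 feasible, we estimate $Q$ from differences of adjacent block sums. For a block length $w=w_n$, define
$$Z_t=\frac1{\sqrt{2w}}\sum_{i=0}^{w-1}(Y_{t-i}-Y_{t-w-i}),\qquad Q_n(u)=\frac1n\sum_{t=2w}^{\lfloor nu\rfloor}Z_t^2.$$
As in Zhou (2013) and Mies (2023), this leads to a multiplier bootstrap.

**Theorem 3.2.** *Let the conditions of Theorem 3.1(ii) hold, and let $w_n\to\infty$ with $w_n\le n^\epsilon$. Then $\sup_u|Q_n(u)-Q(u)|\to0$ in probability. If the $\zeta_t$ are iid standard normal and independent of the data, then the conditional law of*
$$\widehat M_n(u)=\frac1{\sqrt n}\sum_{t=2w}^{\lfloor nu\rfloor}\zeta_tZ_t$$
*converges weakly, in probability, to the law of $M$.*

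## 4 Change-point detection

Consider the hypothesis $H_0:\theta(g_1)=\dots=\theta(g_n)$, under which the regime itself may vary. We use the CUSUM statistic
$$S_n^*=\sqrt n\sup_u|M_n(u)-uM_n(1)|,$$
and reject if it exceeds the conditional $1-\alpha$ quantile of $\sup_u|\widehat M_n(u)-u\widehat M_n(1)|$.

**Proposition 4.1.** *Let the conditions of Theorem 3.2 hold, with $Q(1)>0$. Under $H_0$, the rejection probability tends to $\alpha$. It tends to one if $\sqrt n\sup_u|\Theta_n(u)-u\Theta_n(1)|\to\infty$. If $\theta(g_{t,n})=\theta_0+n^{-1/2}\delta(t/n)$ with $\delta$ Riemann integrable, then*
$$S_n^*\Rightarrow\sup_u\Big|M(u)-uM(1)+\int_0^u\delta(v)\,dv-u\int_0^1\delta(v)\,dv\Big|.$$

To apply these results to a given parameter, it remains to check (A.3) and (A.4) under stationarity.

### 4.1 Changes in quantiles

Let $\mathcal X=\mathbb R$, let $F_g^{-1}$ be the marginal quantile function under $P_g$, and let $\theta(g)=F_g^{-1}(\pi_0)$ for a fixed level $\pi_0\in(0,1)$.

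**Proposition 4.2.** *Let (A.2) hold. Suppose that $F_g^{-1}$ and its first $2r$ derivatives are bounded on a fixed neighborhood of $\pi_0$, uniformly in $g$, for some $r\geq 1$. For any $a\in[\frac12,\frac34)$ and $b\in[a,r)$, there are estimators satisfying (A.3) and (A.4), with*
$$\psi_t=(F_g^{-1})'(\pi_0)\big(\pi_0-\mathbf 1\{X_t\le\theta(g)\}\big).$$

Hence, Theorems 3.1 and 3.2 apply for $p<3/2$ if $r=1$, for $p<8/3$ if $r=2$, and for every $p<4$ if all derivatives are bounded. Assumptions (A.3) and (A.4) are stable under linear combinations. We may thus test, for instance, whether the interquartile range is constant while both quartiles move.

### 4.2 Further examples

**Proposition 4.3.** *Let (A.2) hold, and let $\theta$ be of one of the following types.*

*(i) $\theta(g)=f(E_gh(X_{0:H}))$ for a fixed $H$. Here $h$ is vector valued, $\sup_gE_g\|h\|^q<\infty$ for all $q$, and $f$ is smooth with derivatives of polynomial growth.*

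*(ii) $\theta(g)=\int_{-\pi}^\pi\chi(\omega,s_g(\omega))\,d\omega$, where $s_g$ is the spectral density under $P_g$. Here $\mathcal X=\mathbb R$, $\sup_gE_g|X_0|^q<\infty$ for all $q$, and $\chi$ is smooth, $2\pi$-periodic in $\omega$, and bounded together with each of its derivatives.*

*Then (A.3) and (A.4) can be satisfied for any $a\in[\frac12,1)$ and $b\in[a,\infty)$. Under (A.1), Theorems 3.1 and 3.2 thus apply for every $p<4$.*

Part (i) covers autocorrelation, kurtosis and regression coefficients, after modifying $f$ away from the attainable moments, if the relevant variances are uniformly nondegenerate. If the spectral densities are bounded away from zero, part (ii) covers $\int\log s_g$. By Kolmogorov's formula, this yields a test for constancy of the one-step linear prediction variance, without a parametric model for the dynamics.

## 5 Sharpness of the regularity condition

Call a parameter *$\sqrt n$-integrable at $p$* if there are estimators $\hat\Theta_n$ with
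$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\gamma\in\Gamma_n}P_\gamma\big(\sqrt n|\hat\Theta_n-\Theta_n(1)|>A\big)=0.$$
Let $C^s$ be the class of bounded functions on $\mathbb R$ with $\lceil s\rceil-1$ bounded derivatives, the last of which is Hölder continuous with exponent $s-\lceil s\rceil+1$.

Consider first independent observations $X_t\sim\mathcal N(g_t,1)$, with $\mathcal G=\mathbb R$ and $\theta(g)=f(g)$. If $f\in C^s$ with $1<s\le2$, then $T_k=f(\bar X_k)$ satisfies (A.3) and (A.4) with $a=b=s/2$. Theorem 3.1 applies if $s>1+p/2$. This smoothness is necessary, for each individual $f$.

**Theorem 5.1.** *In the Gaussian location model, let $f$ be bounded and Lipschitz. If $f$ is $\sqrt n$-integrable at $p\geq 1$, then $f\in C^s$ for every $s<1+p/2$.*

Thus, for $p_0\in(1,2]$, if $f$ is $\sqrt n$-integrable at all $p<p_0$, then the generic estimator (6) attains the rate $\sqrt n$ at all these $p$. Moreover, we may take $f\in C^{2a}$ equal to $\max(x,0)^{2a}$ near zero. This shows that $p^*(a,a)=4a-2$ cannot be increased for any $a\in[\frac34,1]$.

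The second branch of (2) is sharp when no linearity is assumed.

**Theorem 5.2.** *For every $b\ge\frac32$, there are a model with independent observations, a parameter, and estimators satisfying (A.1)–(A.4) with $a=\frac12$, which have the following property. For every $p>p^*(\frac12,b)=4\frac{2b-1}{2b+1}$, there is $\kappa>0$ such that*
$$\liminf_{n\to\infty}\inf_{\hat\Theta_n}\sup_{\gamma\in\Gamma_n}P_\gamma\big(|\hat\Theta_n-\Theta_n(1)|>n^{-1/2+\kappa}\big)>0.$$

Both proofs use classical devices, namely priors with matching moments (Ibragimov et al., 1987; Lepski et al., 1999) and random signs (Bickel and Ritov, 1988). We do not know whether (2) is optimal for the remaining pairs $(a,b)$.

## Appendix A: Technical proofs

### A.1 The law of a random window

The first lemma shows that an expectation is additive in the regimes, up to second order.

**Lemma A.1.** *Let (A.1) hold, and fix $z\in\mathcal G$, $\ell\in\mathbb N$ and $\Lambda\ge1$. Put $\eta=\ell\sup_{\gamma,t}P_\gamma(W(X_{1:t})>\Lambda)$, the supremum being over admissible sequences. For $\gamma\in\Gamma_\ell$, put $S(\gamma)=\Lambda^2\sum_id(g_i,z)^2$. Then*
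$$d_{TV}(P_\gamma,P_{z^\ell})\le\sqrt{S(\gamma)}+\eta.$$
*Moreover, for every measurable $F:\mathcal X^\ell\to[-1,1]$ there are functions $w_1,\dots,w_\ell:\mathcal G\to\mathbb R$ such that*
$$\Big|E_\gamma F-E_{z^\ell}F-\sum_{i=1}^\ell w_i(g_i)\Big|\le5S(\gamma)+2\eta\qquad\text{for all }\gamma\in\Gamma_\ell.$$

*Proof.* Replace $\phi_g(\cdot\mid x)$ by $\phi_z(\cdot\mid x)$ whenever $W(x)>\Lambda$. This leaves $P_{z^\ell}$ unchanged. It also leaves the density of $P_\gamma$ unchanged on the event that $W(x_{1:i})\le\Lambda$ for all $i<\ell$, and so alters $P_\gamma$ by at most $\eta$ in total variation. It therefore suffices to prove both claims with $\eta=0$ for the modified densities.

Let $s_i=\phi_z(x_i\mid x_{1:i-1})^{1/2}$ and $\delta_i=\phi_{g_i}(x_i\mid x_{1:i-1})^{1/2}-s_i$. Then
$$H_i^2:=\int\delta_i^2\,\nu(dx_i)\le h_i^2:=\Lambda^2d(g_i,z)^2,\qquad\int s_i\delta_i\,\nu(dx_i)=-\tfrac12H_i^2.$$
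The products $A_i=\prod_{j\le i}s_j$ and $B_i=\prod_{j\le i}(s_j+\delta_j)$ are nonnegative unit vectors in $L_2(\nu^i)$. Their difference $U_i=B_i-A_i$ satisfies $U_i=U_{i-1}s_i+B_{i-1}\delta_i$. Integrating first over $x_i$ gives
$$\|U_i\|^2=\|U_{i-1}\|^2+\int A_{i-1}B_{i-1}H_i^2\le\|U_{i-1}\|^2+h_i^2.$$
Hence $\|U_i\|^2\le\min(S,2)$, where $S=S(\gamma)$. This proves the first claim.

Next, let $N_i=\sum_{j\le i}\delta_j\prod_{l\le i,\,l\ne j}s_l$ and $R_i=U_i-N_i$. Then $R_i=R_{i-1}s_i+U_{i-1}\delta_i$. With $R^*=\max_i\|R_i\|$, we obtain
$$\|R_i\|^2-\|R_{i-1}\|^2=\int(U_{i-1}^2-R_{i-1}U_{i-1})H_i^2\le h_i^2\big(S+\sqrt2R^*\big).$$
Summation yields $(R^*)^2\le S^2+\sqrt2SR^*$, and thus $R^*\le2S$. Finally,
$$B_\ell^2-A_\ell^2=2A_\ell N_\ell+2A_\ell R_\ell+U_\ell^2,$$
and the last two terms have total $L_1$ norm at most $5S$. The second claim follows with $w_i(g_i)=2\int FA_\ell\,\delta_i\prod_{l\ne i}s_l$, which depends on $\gamma$ only through $g_i$. ∎

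Keep $\ell,\Lambda,F$ fixed, and write $\Phi(\gamma)=E_\gamma F$ for $\gamma\in\Gamma_\ell$. Consider sequences $\gamma=(g_t)_{t\in\mathbb Z}$ with $\|\gamma\|_{p\text{-var}}\le V$ which are eventually constant in both directions. Define
$$e_t(\gamma)=\Phi(g_{t+1:t+\ell})-\frac1\ell\sum_{i=1}^\ell\Phi(g_{t+i}^\ell),\qquad\Delta(\gamma)=\sum_{t\in\mathbb Z}e_t(\gamma).$$
The sum is finite, since $e_t$ vanishes on constant windows.

**Lemma A.2.** *Let $\gamma,\gamma'$ be two such sequences, where $\gamma'$ arises from $\gamma$ by changing or by deleting $\ell$ consecutive entries. Suppose that the old entries, the new entries, and the $\ell$ entries on either side all lie within distance $r$ of some $z\in\mathcal G$. Then*
$$|\Delta(\gamma)-\Delta(\gamma')|\le C\ell\big(\min(1,\Lambda^2\ell r^2)+\eta\big).$$

*Proof.* Say that $g_1,\dots,g_\ell$ are replaced by $m\in\{0,\ell\}$ entries. Windows lying entirely to the left or to the right of the modification occur in both sequences. Hence
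$$\Delta(\gamma)-\Delta(\gamma')=\sum_{t=1-\ell}^{\ell-1}e_t(\gamma)-\sum_{t=1-\ell}^{m-1}e_t(\gamma'). \tag{8}$$
Since $|e_t|\le2$, this is at most $8\ell$ in absolute value.

Take the $w_i$ from Lemma A.1, and set $v_i=w_i-\ell^{-1}\sum_jw_j$. We apply the lemma to each window in (8) and to the constant sequences $g_{t+i}^\ell$, and find
$$e_t(\gamma)=\sum_{i=1}^\ell v_i(g_{t+i})+O(\Lambda^2\ell r^2+\eta).$$
Because $v_1+\dots+v_\ell=0$, the main term equals $J_t(\gamma)-J_{t+1}(\gamma)$, where
$$J_t(\gamma)=\sum_{i=1}^{\ell-1}(v_1+\dots+v_i)(g_{t+i}).$$
The same holds for $\gamma'$. The main terms in (8) therefore telescope to $J_{1-\ell}(\gamma)-J_\ell(\gamma)$ and $J_{1-\ell}(\gamma')-J_m(\gamma')$. These involve only the unmodified entries on either side, so they are equal. ∎

*Proof of Theorem 2.1.* Put $L=1+\lceil\log^2n\rceil$, $\ell=k+L\le2kL$ and $\Lambda=n^{\epsilon/4}$. Then $\rho^L=O(n^{-2})$, and $\eta=O(n^{-2})$ by (A.1) and Markov's inequality.

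*Step (i): proof of (3).* For $t\ge\ell$, let $o_t=\max_{t-\ell<s\le t}d(g_s,g_t)$. Assumption (A.2) and Lemma A.1 give
$$\tau_{k,t}\le2C_0\rho^L+\eta+\Lambda\sqrt\ell\,o_t.$$
Splitting the indices into residue classes modulo $\ell$ shows that $\sum_to_t^p\le\ell V^p$. By Hölder's inequality, $n^{-1}\sum_to_t\le V(\ell/n)^{1/p}$. The indices $k\le t<\ell$ contribute at most $L/n$, and (3) follows.

*Step (ii): reduction of (4).* The quantity $n(k^{1+p/2}/n)^{\min(1,2/p)}$ is nondecreasing in $n$ and at least $k$. It thus suffices to treat $m=n$. Regard $F$ as a function of the last $k$ coordinates of $\mathcal X^\ell$, and extend $\gamma$ by $g_1$ to the left and by $g_n$ to the right. By (A.2),
$$E_\gamma F(X_{t-k+1:t})=\Phi(g_{t-\ell+1:t})+O(\rho^L)\quad(t\ge\ell),\qquad E_gF(X_{1:k})=\Phi(g^\ell)+O(\rho^L).$$
Only $O(\ell)$ windows meet the two ends of the sample. Hence the difference of the two sums in (4) equals $\Delta(\gamma)+O(\ell)$.

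*Step (iii): freezing blocks.* Let $N=\lceil n/\ell\rceil$ and $I_j=\{(j-1)\ell+1,\dots,j\ell\}$. For $j=1,\dots,N$ in turn, replace all entries in $I_j$ by the first of them. Each sequence obtained arises from $\gamma$ by deleting and repeating entries, so its $p$-variation is at most $V$. Lemma A.2 applies to the $j$-th replacement with $r=r_j$, the diameter of the original entries in $I_{j-1}\cup I_j\cup I_{j+1}$. Since $\sum_jr_j^p\le3V^p$, the $m$-th largest of the $r_j$ is at most $V(3/m)^{1/p}$.

*Step (iv): removing blocks.* We now delete the $N$ constant blocks one at a time. Suppose that $m$ remain, with values $y_1,\dots,y_m$, and put $y_0=g_1$ and $y_{m+1}=g_n$. Then
$$\sum_{j=1}^m\big[d(y_{j-1},y_j)^p+d(y_j,y_{j+1})^p\big]\le2V^p.$$
So there is a block whose two neighbors lie within distance $V(2/m)^{1/p}$ of it. We delete this block and apply Lemma A.2. The final sequence has at most one jump, and so $|\Delta|\le2\ell$ for that sequence. Adding all errors from Steps (iii) and (iv),
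$$|\Delta(\gamma)|\le C\ell\Big(1+N\eta+\sum_{m=1}^N\min\big(1,\Lambda^2\ell\,m^{-2/p}\big)\Big).$$
For $p\le2$, the last sum is at most $(\Lambda^2\ell)^{p/2}(1+\log N)$. For $p>2$, it is at most $C\Lambda^2\ell N^{1-2/p}$. Since $\ell\le2kL$ and $N\le2n/k$, this proves (4). ∎

### A.2 Functional central limit theorem for $M_n(u)$

**Lemma A.3.** *Let (A.2) hold and $q\ge2$. For $k\le t\le n$, let $\xi_t$ be a function of $X_{t-k+1:t}$. Under any $P_\gamma$, $\gamma\in\Gamma_n$, and under any $P_g$,*
$$\Big\|\max_{m\le n}\Big|\sum_{t=k}^m(\xi_t-E\xi_t)\Big|\Big\|_{L_q}\le C\sum_{i=1}^k\Big(\sum_{t\equiv i\bmod k}\|\xi_t\|_{L_{2q}}^2\Big)^{1/2}\le C\Big(k\sum_t\|\xi_t\|_{L_{2q}}^2\Big)^{1/2}.$$

*Proof.* Let $\mathcal F_s=\sigma(X_{1:s})$, which is trivial for $s\le0$. Then $\xi_t-E\xi_t=\sum_{j\ge0}\xi_{t,j}$, where
$$\xi_{t,j}=E(\xi_t\mid\mathcal F_{t-jk})-E(\xi_t\mid\mathcal F_{t-(j+1)k}).$$
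By McLeish (1975, Lemma 2.1), $\|E(\xi\mid\mathcal A)-E\xi\|_{L_q}\le6\beta^{1/(2q)}\|\xi\|_{L_{2q}}$ if $\beta$ bounds the strong mixing coefficient between $\xi$ and $\mathcal A$. Hence $\|\xi_{t,j}\|_{L_q}\le C\rho^{j/(2q)}\|\xi_t\|_{L_{2q}}$. For fixed $j$, the $\xi_{t,j}$ are martingale differences along each residue class modulo $k$. Apply the inequalities of Doob and Burkholder to each class, and sum over $j$ and over the classes. The second bound is the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.1.* Write $\bar D_k=[D_k]_{\lambda k^{-a}}$ and $\bar D_{k,t}=\bar D_k(X_{t-k+1:t})$. We may assume that $n$ is large.

*Step (i): the bias.* By (5), $E_g|D_k-\bar D_k|\le Ck^{-a}\lambda^{1-q}$ for every $q$. For $q$ large, (5) and (A.4) thus give
$$\sum_{k\le K}E_g\bar D_k=\theta(g)+O(K^{-b}+n^{-1}).$$
Apply (4) to $F=k^a\bar D_k/\lambda$ and sum over $k$. As $a\le1$, the resulting bounds increase geometrically in $\log k$. Hence
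$$\sup_u|E_\gamma M_n(u)-\Theta_n(u)|\le C\Big(K^{-b}+n^{-1}+n^{2\epsilon}K^{-a}\big(K^{1+p/2}/n\big)^{\min(1,2/p)}\Big). \tag{9}$$
The first two terms are $o(n^{-1/2})$. At $\epsilon=0$, the exponent of $n$ in the third term is
$$\frac{1+p/2-a}{2b}-1\quad(p\le2),\qquad\frac{1+2/p-a}{2b}-\frac2p\quad(p>2).$$
These are below $-\frac12$ if and only if $p<2(a+b-1)$ and $p<(4b-2)/(b+1-a)$, respectively. Each of these two bounds exceeds $2$ exactly when $a+b>2$. Hence the relevant inequality holds whenever $p<p^*(a,b)$, and (9) is $o(n^{-1/2})$ for small $\epsilon$.

*Step (ii): the fluctuations.* Since $b\ge a$, we have $p<p^*\le4b-2$, that is, $(1+p/2)/(2b)<1$. By (3), there is $c=c(p,b)>0$ such that, for all small $\epsilon$,
$$\frac Kn+\max_{1\leq j\le2K}\frac1n\sum_{t=j}^n\tau_{j,t}\le Cn^{-c}. \tag{10}$$
We take $\epsilon<c/8$. Since $E_\gamma|k^a\bar D_{k,t}|^8\le E_{g_t}|k^aD_k|^8+\lambda^8\tau_{k,t}$, we obtain
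$$\frac1n\sum_{t=k}^nE_\gamma|k^a\bar D_{k,t}|^8\le C,\qquad k\le K. \tag{11}$$
By Lemma A.3 with $q=2$, scale $k$ contributes at most $Ck^{1/2-a}$ to the $L_2$ norm of $\sqrt n\sup_u|M_n(u)-E_\gamma M_n(u)|$. Summing over $k$ proves claim (i).

*Step (iii): reduction to finitely many scales.* Let $a>\frac12$. Fix a power of two $m$, take $n$ so large that $m\le K\wedge\lambda$, and put
$$Y_t^{(m)}=\sum_{k\le m\wedge t}[D_k(X_{t-k+1:t})]_{mk^{-a}}.$$
Write $Y_t-Y_t^{(m)}=\sum_k\xi_{k,t}$, according to the scales. For $k>m$, we have $\xi_{k,t}=\bar D_{k,t}$. For $k\le m$, we have $|k^a\xi_{k,t}|\le|k^a\bar D_{k,t}|^2/m$. Thus (11) gives
$$\sum_{k\le K}\Big(\frac kn\sum_t\|\xi_{k,t}\|_{L_4}^2\Big)^{1/2}\le Cm^{1/2-a}. \tag{12}$$
By Lemma A.3, replacing $Y_t$ with $Y_t^{(m)}$ changes $\sqrt n(M_n-E_\gamma M_n)$ by a process whose supremum has $L_2$ norm at most $Cm^{1/2-a}$.

*Step (iv): the limit for fixed $m$.* The $Y_t^{(m)}$ are bounded and depend on at most $m$ consecutive observations. Their covariances at lag $h$ are thus $O(\rho^h)$, with constants depending on $m$. Let $\sigma_m^2(g)$ be their long-run variance under $P_g$. By (A.2) and Lemma A.1, the finite-dimensional laws of $P_g$ are continuous in $g$ in total variation. So $\sigma_m^2$ is bounded and continuous, and
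$$\frac1n\sum_{t\le nu}\sigma_m^2(g_{t,n})\to Q^{(m)}(u):=\int_0^u\sigma_m^2(g(v))\,dv. \tag{13}$$

Divide the sample into alternating blocks of lengths $\lfloor n^{1/3}\rfloor$ and $m+\lceil\log^2n\rceil$. The short blocks are negligible by Lemma A.3. By Berbee's (1979) coupling, the centered sums over the long blocks agree with independent copies, except with probability $O(n\rho^{\log^2n})$. These sums are bounded by $O(n^{1/3})$. For fixed $h$, the covariance of $Y^{(m)}_t$ and $Y^{(m)}_{t-h}$ differs from its value under $P_{g_t}$ by $O(\tau_{m+h,t})$. By (10), (13) and dominated convergence in $h$, the variances of the long blocks up to time $nu$ add up to $nQ^{(m)}(u)+o(n)$. The functional Lindeberg theorem yields
$$\frac1{\sqrt n}\sum_{t\le nu}\big(Y_t^{(m)}-E_\gamma Y_t^{(m)}\big)\Rightarrow B(Q^{(m)}(u)).$$

*Step (v): identification of the variance.* We work under $P_g$. For a power of two $k>m$ and an offset $0\le i<m$, the definition of the $D_j$ gives
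$$T_k(X_{i+1:i+k})=\frac mk\sum_{l=1}^{k/m}T_m(X_{i+(l-1)m+1:i+lm})+\sum_{m<j\le k}\frac jk\sum_{l=1}^{k/j}D_j(X_{i+(l-1)j+1:i+lj}),$$
with $j$ running over powers of two. By (5) and the first bound in Lemma A.3, the double sum has standard deviation at most $Cm^{1/2-a}k^{-1/2}$. By (A.3), the left side differs from $T_k(X_{1:k})$ by $O(k^{-a}+m/k)$ in $L_2$.

Now average over $i$. The first term on the right becomes $k^{-1}\sum_{t=m}^{k+m-1}T_m(X_{t-m+1:t})$. Expanding $T_m$ in the same way, this equals
$$\frac1k\sum_{t\le k}\sum_{j\le m\wedge t}D_j(X_{t-j+1:t}),$$
up to boundary terms which are $O(1/k)$ in $L_2$ for fixed $m$. By (5) and Lemma A.3, truncating each $D_j$ at $mj^{-a}$ changes the standard deviation by at most $Cm^{-1}k^{-1/2}$. Therefore
$$\limsup_{k\to\infty}\Big|\sqrt{k\operatorname{Var}_g(T_k)}-\sigma_m(g)\Big|\le Cm^{1/2-a}.$$
Since $m$ is arbitrary, the limit $\sigma(g)$ exists, and $\sup_g|\sigma(g)-\sigma_m(g)|\le Cm^{1/2-a}$. Hence $Q^{(m)}\to Q$ uniformly. Claim (ii) now follows from Steps (i), (iii) and (iv), and Billingsley (1999, Theorem 3.2). ∎

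### A.3 Bootstrap inference

*Proof of Theorem 3.2.* We have $|Z_t|\le C\lambda\sqrt w$, and $2w\le K$ for large $n$. For $t\ge2K$, the variable $Z_t$ is a function of $X_{t-2K+1:t}$ whose mean is zero under every stationary law. Thus $|E_\gamma Z_t|\le C\lambda\sqrt w\,\tau_{2K,t}$, and (10) gives
$$\frac1n\sum_t(E_\gamma Z_t)^2\le C\lambda^2wn^{-c}\to0.$$

Define $Z_t^{(m)}$ and $Q_n^{(m)}$ like $Z_t$ and $Q_n$, but from $Y_t^{(m)}-E_\gamma Y_t^{(m)}$. For each $t$ and each scale, apply Lemma A.3 to the $2w$ summands of $Z_t-E_\gamma Z_t-Z_t^{(m)}$. Together with (12) and Minkowski's inequality, this shows
$$\limsup_{n\to\infty}E_\gamma\Big(\sqrt{Q_n(u)}-\sqrt{Q_n^{(m)}(u)}\Big)^2\le\limsup_{n\to\infty}\frac1n\sum_tE_\gamma\big(Z_t-Z_t^{(m)}\big)^2\le Cm^{1-2a}.$$

For fixed $m$, we have $(Z_t^{(m)})^2=O(w)$. Comparison with the stationary law gives, for $t\ge2K$,
$$E_\gamma(Z_t^{(m)})^2=\sigma_m^2(g_t)+O(w^{-1}+w\tau_{2K,t}).$$
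So $E_\gamma Q_n^{(m)}(u)\to Q^{(m)}(u)$ by (10) and (13). Lemma A.3, with window length $2w+m$, gives $\operatorname{Var}Q_n^{(m)}(u)=O(w^3/n)\to0$. Letting $m\to\infty$, we find that $Q_n(u)\to Q(u)$ in probability. The convergence is uniform because $Q_n$ is monotone and $Q$ is continuous.

Given the data, $\widehat M_n$ has the law of $B(Q_n(\cdot))$. The last claim thus follows from the continuity of $B$. ∎

*Proof of Proposition 4.1.* Write
$$\sqrt n\big(M_n(u)-uM_n(1)\big)=\sqrt n\big(\Theta_n(u)-u\Theta_n(1)\big)+R_n(u).$$
By Theorem 3.1, $R_n(u)\Rightarrow M(u)-uM(1)$. The first term on the right is $O(n^{-1/2})$ under $H_0$, and converges uniformly to the stated drift under the local alternative. The variance of $M(u)-uM(1)$ is $(1-u)^2Q(u)+u^2(Q(1)-Q(u))$, which is positive for $0<u<1$. Hence the supremum of its modulus has no atom at zero, and by Lifshits (1983) it has no other atoms. Together with Theorem 3.2, this gives the asymptotic level. The critical values are tight, which gives consistency. ∎

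### A.4 Properties of the examples

All calculations in this subsection are under $P_g$ and uniform in $g$. For the finitely many $k$ at which a construction is undefined, we put $T_k=0$. Let $\kappa>0$ be small.

*Proof of Proposition 4.2.* Write $G=F_g^{-1}$. Consider first an iid sample $G(U_1),\dots,G(U_N)$ with uniform $U_i$, where $\sqrt k\le N\le k$. Truncate it at $\pm k$, which for large $k$ does not alter $G$ near $\pi_0$. Let $j=\lfloor(N+1)\pi_0\rfloor$. Let $l_0,\dots,l_{2r-1}$ be the Lagrange weights which evaluate a polynomial of degree below $2r$ at $(N+1)\pi_0$ from its values at $j,\dots,j+2r-1$. They are bounded and sum to one. Define
$$S=\sum_{i=0}^{2r-1}l_i\,[G(U_{(j+i)})]_k.$$

The $v$-th moment of $U_{(i)}$ is $i(i+1)\cdots(i+v-1)/((N+1)\cdots(N+v))$, a polynomial in $i$ of degree $v$. For $1\le v<2r$, the sum $\sum_il_iE(U_{(j+i)}-\pi_0)^v$ is therefore the $v$-th central moment of the beta law with parameters $(N+1)\pi_0$ and $(N+1)(1-\pi_0)$. This is a rational function of $N$ which vanishes at infinity. Also, $E|U_{(j+i)}-\pi_0|^{2r}=O(N^{-r})$, and $U_{(j+i)}$ leaves the given neighborhood with exponentially small probability. Taylor's formula yields
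$$ES=\theta(g)+\sum_{v=1}^{r-1}B_vN^{-v}+O(N^{-r}),$$
with $B_v$ independent of $N$. Hence the jackknife $S^{[r]}$ from (7) has bias $O(N^{-r})$.

For the remainder we follow Bahadur (1966). Let $\mathbb U$ be the empirical distribution function of the $U_i$, and apply Bernstein's inequality on a grid of mesh $1/N$. Outside an event whose probability decays faster than any power of $N$, we have $|U_{(j+i)}-\pi_0|\le N^{-1/2+\kappa}$ and
$$\sup_{|y-\pi_0|\le N^{-1/2+\kappa}}|\mathbb U(y)-\mathbb U(\pi_0)-(y-\pi_0)|\le CN^{-3/4+\kappa}.$$
Since $\mathbb U(U_{(j+i)})=\pi_0+O(1/N)$ and $|S|\le Ck$, it follows that
$$S=\theta(g)+G'(\pi_0)(\pi_0-\mathbb U(\pi_0))+O(N^{-3/4+\kappa})$$
in every $L_q$. The same expansion holds for $S^{[r]}$.

For the time series, let $L$ be the largest power of two not exceeding $k^\kappa$. Let $T_k$ be the average of $S^{[r]}$ over the $L$ subsamples $(X_i,X_{i+L},\dots)$ of size $N=k/L$. Each subsample is within $CN\rho^L$ of an iid sample in total variation, and the statistic and its remainder are $O(k)$. So the bounds on bias and remainder carry over to each subsample, and then to the average. The linear terms average to $k^{-1}\sum_{t\le k}\psi_t$. It remains to choose $\kappa$ small. ∎

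*Proof of Proposition 4.3.* In case (i), put $\Xi_t=h(X_{t-H:t})$ and $f_k=f$. In case (ii), put $H=\lfloor k^\kappa\rfloor$, $\Xi_t=(X_t,X_t^2,X_tX_{t-1},\dots,X_tX_{t-H})$, and
$$f_k(y_*,y_0,\dots,y_H)=\int_{-\pi}^\pi\chi\Big(\omega,\frac1{2\pi}\sum_{|j|\le H}(y_{|j|}-y_*^2)\cos j\omega\Big)d\omega.$$
Fix an integer $r>b$, and write $\lesssim$ for inequality up to a factor $C(H+1)^C$, where $C$ may depend on $r$ and on moment orders. The exponent does not depend on $\kappa$, or on the order $q$ of an $L_q$ norm. Let $\bar\Xi$ be the mean of $N$ consecutive $\Xi_t$, where $2^{-r}k\le N\le k$. By Lemma A.3, $\|\bar\Xi-E\Xi_0\|_{L_q}\lesssim N^{-1/2}$.

Consider a joint cumulant of $v$ coordinates of the $\Xi_t$, at times which span an interval of length $D$. Two successive times are then at least $D/v$ apart. The cumulant would vanish if the variables on the two sides of this gap were independent. By the mixing bound, it is thus $O(\rho_1^{\max(D/v-H,0)})$ for some $\rho_1<1$. Each such pattern of times occurs $\max(N-D,0)$ times among $N$ consecutive indices. Hence every cumulant of $N(\bar\Xi-E\Xi_0)$ of order at least two equals $NA-A'$, up to an error smaller than any power of $1/k$. Here $A$ and $A'$ do not depend on $N$, and $|A|+|A'|\lesssim1$. Expanding $f_k$ to order $2r-1$ and expressing moments through cumulants, we obtain
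$$\Big|Ef_k(\bar\Xi)-f_k(E\Xi_0)-\sum_{v=1}^{r-1}B_vN^{-v}\Big|\lesssim N^{-r},$$
with $B_v$ independent of $N$.

Let $T_k$ be the jackknife (7) of $f_k(\bar\Xi)$, computed from $\Xi_{H+1},\dots,\Xi_k$ after discarding fewer than $2^{r-1}$ terms. Then $|ET_k-f_k(E\Xi_0)|\lesssim k^{-r}$. A first-order expansion gives
$$\Big\|T_k-f_k(E\Xi_0)-\frac1k\sum_{t=1}^kDf_k(E\Xi_0)(\Xi_t-E\Xi_0)\Big\|_{L_q}\lesssim k^{-1}.$$
This settles case (i).

In case (ii), the autocovariances decay geometrically. Hence $f_k(E\Xi_0)-\theta(g)$ is exponentially small in $H$, and all derivatives of $s_g$ are bounded. The coefficients
$$c_j=\frac1{2\pi}\int_{-\pi}^\pi\partial_2\chi(\omega,s_g(\omega))\cos j\omega\,d\omega$$
therefore decay faster than any power of $|j|$. With $\mu=E_gX_0$, define
$$\psi_t=\sum_{j\in\mathbb Z}c_j\big[X_tX_{t-|j|}-E(X_tX_{t-|j|})-2\mu(X_t-\mu)\big].$$
Then $Df_k(E\Xi_0)(\Xi_t-E\Xi_0)-\psi_t$ is smaller in $L_q$ than any power of $1/H$, and hence $O(1/k)$. Choosing $\kappa$ small completes the proof. ∎

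### A.5 Lower bounds

*Proof of Theorem 5.1.* It suffices to treat a non-integer $s\in(p/2,1+p/2)$. Put $\kappa=2+p-2s\in(0,2)$, and fix an integer $r>\max(s,2p/\kappa)$. For $x\in\mathbb R$ and small $\delta>0$, let $\Pi_+$ put mass $2^{1-r}\binom ri$ on $x+i\delta$ for even $i\in\{0,\dots,r\}$. Let $\Pi_-$ do the same for odd $i$. Then
$$\Big|\int f\,d\Pi_+-\int f\,d\Pi_-\Big|=2^{1-r}|\nabla_\delta^rf(x)|,$$
where $\nabla_\delta^r$ is the $r$-th forward difference with step $\delta$.

Take $N=\lfloor(V/(r\delta))^p\rfloor$ blocks of length $m=\lfloor\delta^{\kappa-2}\rfloor$, so that $n=Nm$ is of order $\delta^{-2s}$. Let the regime be constant on each block, with values drawn independently from $\Pi_+$, or independently from $\Pi_-$. All these paths are admissible.

The block means are sufficient. With $\varphi$ the standard normal density, the total variation distance between the two resulting laws of the data is therefore at most
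$$N\|\nabla^r_{\delta\sqrt m}\varphi\|_{L_1}\le CN(\delta\sqrt m)^r\le C\delta^{\kappa r/2-p}\to0\qquad(\delta\to0).$$
Since $f$ is Lipschitz, $\Theta_n(1)$ has mean $\int f\,d\Pi_\pm$ and standard deviation $O(\delta/\sqrt N)=o(n^{-1/2})$.

By assumption, there is thus an $A$ such that each of the events $\{|\hat\Theta_n-\int f\,d\Pi_\pm|\le An^{-1/2}\}$ has probability at least $3/4$ under its own law, for all $x$ and all small $\delta$. As the two laws merge, these events must intersect. Hence
$$\sup_x|\nabla_\delta^rf(x)|\le Cn^{-1/2}\le C\delta^s.$$
For a bounded continuous $f$ and a non-integer $s<r$, this bound is equivalent to $f\in C^s$ (Triebel, 1983, Sections 2.5.7 and 2.5.12). ∎

*Proof of Theorem 5.2.* Let $\mathcal G$ consist of the sequences $g=(g^{(j)})_{j\ge0}$ with $|g^{(j)}|\le2^{-j(2b+1)/4}$, equipped with the $\ell_2$ distance. Let $X_t=g_t+\varepsilon_t$, where all coordinates of all $\varepsilon_t$ are independent and standard normal. By the Cameron–Martin formula, (A.1) holds with $W=1$, and (A.2) is trivial. Define
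$$\theta(g)=\sum_{j\ge0}2^{j/2}(g^{(j)})^2,\qquad T_k=\sum_{2^j\le k}2^{j/2}\big((\bar X_k^{(j)})^2-k^{-1}\big).$$
The bias is at most $\sum_{2^j>k}2^{-jb}\le Ck^{-b}$. Moreover,
$$\|T_k-E_gT_k\|_{L_q}\le C_q\sum_{2^j\le k}2^{j/2}\big(2^{-j(2b+1)/4}k^{-1/2}+k^{-1}\big)\le C_qk^{-1/2}.$$
So (A.3) and (A.4) hold with $a=\frac12$ and $\psi=0$.

Since $\Gamma_n$ grows with $p$, we may assume that $p<4$. For a small $c>0$, put
$$\delta=cn^{-2/(p+4)},\qquad m=\lceil n^{(4-p)/(4+p)}\rceil,\qquad N=\lfloor n/m\rfloor,$$
and let $j$ be the largest index with $2^{-j(2b+1)/4}\ge\delta$. On each of $N$ blocks of length $m$, set $g_t^{(j)}=\pm\delta$ with an independent fair sign. All other entries are zero. The $p$-variation is at most $2\delta N^{1/p}\le2c\le V$.

The $\chi^2$ divergence of this mixture from the law under $g_t\equiv0$ is
$$\cosh(m\delta^2)^N-1\le\exp(nm\delta^4/2)-1\le e^{c^4}-1.$$
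For small $c$, the total variation distance is thus at most $\frac12$. The zero path has $\Theta_n(1)=0$. For every path in the mixture, $\Theta_n(1)=2^{j/2}\delta^2Nm/n$, which is of order
$$\delta^{4b/(2b+1)}\asymp n^{-8b/((2b+1)(p+4))}.$$
The last exponent exceeds $-\frac12$ precisely when $p>4(2b-1)/(2b+1)$. With probability at least $\frac14$ under one of the two laws, any estimator errs by at least half of this separation. ∎
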